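# The Price of Stratification: Wasserstein Homogeneity Is Optimal up to a Sharp Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately any randomized procedure can split a given data set into $c$ subgroups of $K$ units, when the outcome is an unknown vector-valued Lipschitz function of the covariates. We prove that the minimax variance over all designs is determined by the optimal Wasserstein homogeneity objective, up to a factor $O(\log\min(K,c))$. Consequently, randomizing within balanced $K$-means strata is optimal up to this factor on every data set. The constant is universal, and nothing is assumed about the dimension or the origin of the data. The logarithm is sharp for every $K$ and $c$, as we show with a design built from random linear codes. The main tool is a flow-cut theorem for flows modulo one whose loss is $O(\log c)$, however large the network is. We also derive consequences for arbitrary covariate metrics and for Monte Carlo integration.

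## 1 Introduction

Your trial starts tomorrow. You have sorted the participants into strata of similar people, and each stratum will send one member to each arm. Then a referee asks whether a cleverer randomization could do much better on these very participants. Beating a list of familiar competitors will not settle the matter, because the referee is asking about every design. This paper supplies the answer.

### 1.1 Motivation

Xu and Strohmer [1] proposed to split a sample so that every subgroup is close to the whole sample in Wasserstein distance. They call this criterion WHOMP. Their design, WHOMP Random, randomizes within balanced $K$-means clusters, and they bound its variance from above by the WHOMP objective. To know that this is the right objective, one needs a converse:

> *On a given data set, how far below the Wasserstein homogeneity bound can the variance of an arbitrary design fall?*

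An arbitrary design may correlate the assignments of distant units so that their errors cancel. We determine how much can be gained in this way. Write $\ell:=1+\log\min(K,c)$. Our contributions are the following:

- **Optimality on every data set** (Sections 2, 3): No design improves on WHOMP Random by more than a factor $C\ell$. If either the number of arms or their size is bounded, the factor is a constant.
- **Sharpness** (Section 4): For every $K$ and $c$, there is a data set on which every stratified design loses a factor of order $\ell$.
- **Flows modulo one** (Section 3.3): We prove a flow-cut theorem that controls the cost of making all strata exactly equal in size.

### 1.2 Related Work

One line of work concerns the optimality of matching. Kallus [2] showed that optimal matched pairs are minimax for Lipschitz outcomes when the outcome function may depend on the realized assignment. The minimax variance problem, in which it may not, leads to a different, mixed-strategy design [2, 3]. That is the problem we study. Bai [4] proved that a suitable pairing is optimal among stratified designs. The closest result we know is due to Cytrynbaum [5]. It shows that matched pairs attain the minimax rate among all designs, for two arms and i.i.d. covariates with a density bounded above and below, with constants depending on the dimension. Our bound holds for each data set and each number of arms, uniformly in the dimension. The bound in [5] concerns scalar regression functions, for which we lose a further factor (Corollary 2.2).

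A second line comes from numerical integration, beginning with Bakhvalov's lower bounds on the cube [6]. Corlay and Pagès [7] identified the worst-case variance of stratified sampling over vector-valued Lipschitz functions with a quantization error. Creutzig, Dereich, Müller-Gronbach and Ritter [8] bounded the error of general randomized quadrature from above by quantization numbers, and from below by their increments. For unbiased rules with equal weights and vector-valued integrands, we obtain a lower bound by the equal-weight quantization error itself.

Finally, consider the flow problem of Section 3.3 without vertex tolls. For $c=2$ it is the $T$-join problem [9]. Petrache and Züst [10] give a duality for that case and show that it does not extend exactly to $c=3$. For general $c$, the method of Goemans and Williamson [11] loses a factor $O(c)$, and tree embeddings [12] lose the logarithm of the number of vertices. Our proof uses growing and contracting balls in the spirit of [11, 13], together with the random partitions of [14].

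### 1.3 Preliminaries and Notation

The data are $X=\{x_i\}_{i\in[N]}\subset\mathbb R^d$, with repetitions allowed, $N=Kc$ and $c\ge2$. Put $d_{ij}:=\|x_i-x_j\|$. For $p\subset[N]$, $X_p$ denotes the empirical distribution of the units in $p$. We use $\mathcal W_2$ also for two measures of equal finite mass, without normalization. The distance from $t$ to the nearest integer is $|t|_{\mathbb T}$. The letter $C$ denotes a universal constant that may change from line to line.

A *network* is a finite multigraph with capacities $a_e>0$ and lengths $\rho_e>0$. The total capacity of the edges leaving a vertex set $A$ is $\operatorname{cap}(A)$. A *flow* $F$ is an antisymmetric real function on oriented edges, and $\operatorname{div}F(v)$ is its net outflow at $v$.

Section 2 states the results, Section 3 proves the lower bound, and Section 4 proves sharpness. The remaining proofs are in the appendices.

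## 2 The Price of Stratification

### 2.1 Designs and Their Risk

A *split* $Q$ is a partition of $[N]$ into $c$ subgroups of size $K$. A *stratification* $P$ is a partition into $K$ strata of size $c$. The balanced $K$-means and WHOMP values are

$$V(P):=\frac1K\sum_{p\in P}\operatorname{Var}(X_p),\qquad V^*:=\min_PV(P),\qquad \mathcal W^*:=\min_Q\frac1c\sum_{q\in Q}\mathcal W_2^2(X_q,X).$$

**Definition 2.1 (Risk).** An *equal-probability sample* is a random vector $z\in\mathbb Z_{\ge0}^N$ with $\sum_iz_i=K$ and $\mathbb Ez_i=1/c$. Its risk is

$$R(z):=\sup_f\ \mathbb E\Big\|\frac1K\sum_iz_if(x_i)-\frac1N\sum_if(x_i)\Big\|^2,$$

where $f$ ranges over the 1-Lipschitz maps from $X$ to Euclidean spaces. A *design* is any random split. Its risk is that of the indicator vector of a uniformly chosen subgroup. The least risk of a design is $R^*$.

Designs include rerandomization, minimization, anti-clustering and every deterministic split with equal subgroup sizes.

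**Remark 2.1 (Meaning of the risk).** The outcomes are vector-valued, as in [1]. Equivalently, $R$ is the worst mean squared error over *scalar random* outcomes, independent of the design, with $\mathbb E(Y_i-Y_j)^2\le d_{ij}^2$. Such outcomes define a Lipschitz map into $L^2$. Conversely, one can take $Y_i=\langle g,f(x_i)\rangle$ with $g$ standard Gaussian.

Suppose treatments are assigned to the subgroups uniformly at random, and each treatment has a 1-Lipschitz outcome function. Then the worst mean squared error of a difference in means lies between $R$ and $4R$. For the lower bound, set one outcome function to zero. For the upper bound, use the triangle inequality.

The *stratified design* of $P$ sends one unit of each stratum to each subgroup, uniformly and independently across strata. WHOMP Random is the stratified design of a minimizer of $V$. The following facts are essentially in [7] and [1].

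**Proposition 2.1 (Risk of stratification).** *The stratified design of $P$ has risk $V(P)/K$. Every mixture of stratified designs has risk at least $V^*/K$. Moreover, $V^*\le\mathcal W^*\le2V^*$.*

*Proof.* See Appendix A. ∎

### 2.2 Optimality Guarantees

**Theorem 2.1 (Optimality on every data set).** *For every data set and every equal-probability sample $z$,*

$$R(z)\ge\frac{V^*}{C\ell K}.$$

*In particular,*

$$\frac{\mathcal W^*}{C\ell K}\ \le\ R^*\ \le\ R(\text{WHOMP Random})\ \le\ \frac{\mathcal W^*}{K}.$$

**Theorem 2.2 (Sharpness).** *For every $K\ge1$ and $c\ge2$, there is a data set in dimension $O(\ell)$ with $V^*>0$ and $R^*\le CV^*/(\ell K)$.*

Thus, for every $K$ and $c$,

$$\sup_X\ \frac{\text{risk of the best stratified design}}{\text{risk of the best design}}\ \asymp\ 1+\log\min(K,c).$$

The same guarantee holds for any metric on the units, provided that the strata may be chosen at random.

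**Corollary 2.1 (Arbitrary metrics).** *Define the risk using the maps that are 1-Lipschitz for an arbitrary pseudometric on $[N]$. Then some mixture of stratified designs has risk at most $C\ell R^*$.*

The outcome dimension need not be large. Let $R_m$ be the risk when $f$ takes values in $\mathbb R^m$.

**Corollary 2.2 (Few outcomes).** *Every equal-probability sample satisfies*

$$R_m(z)\ge \frac{V^*}{C\ell K\,(1+m^{-1}\log N)}.$$

So $\log N$ outcome coordinates suffice for Theorem 2.1. For a single deterministic outcome, our bound loses a factor $\log N$.

Since $\ell\le1+\log K$, we can also let $c\to\infty$.

**Corollary 2.3 (Monte Carlo integration).** *Let $\mu$ be a probability measure on $\mathbb R^d$ with finite second moment, and put $e_K:=\inf_y\mathcal W_2(\mu,\frac1K\sum_j\delta_{y_j})$. If random points $\xi_1,\dots,\xi_K$ satisfy $\mathbb E\frac1K\sum_j\delta_{\xi_j}=\mu$, then*

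$$\sup_f\ \mathbb E\Big\|\frac1K\sum_jf(\xi_j)-\int f\,d\mu\Big\|^2\ge\frac{e_K^2}{CK(1+\log K)}.$$

Stratifying along an optimal coupling achieves $e_K^2/K$. The corollaries are proved in Appendix A.

## 3 From Designs to Strata

To prove Theorem 2.1, we start from a sample of low risk and construct a good stratification.

### 3.1 Low Variance Yields a Self-Coupling

If $|A|$ is not a multiple of $c$, the number of sampled units in $A$ must fluctuate. We convert these fluctuations into a cheap coupling of the data with itself. Write $M(A,B):=\sum_{i\in A,j\in B}M_{ij}$.

**Lemma 3.1 (Self-coupling).** *Let $\Lambda>K^2R(z)$. There is a symmetric doubly stochastic matrix $M$ with $\sum_{i,j}M_{ij}d_{ij}^2\le2c\Lambda$ and*

$$M(A,[N]\setminus A)\ge\frac c{18}\Big|\frac{|A|}c\Big|_{\mathbb T}\qquad\text{for all }A\subset[N].\tag{1}$$

See Appendix B.1.

### 3.2 Clusters of the Right Order of Size

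**Lemma 3.2 (Clusters).** *Let $M$ be symmetric and doubly stochastic, satisfy (1), and have $\sum M_{ij}d_{ij}^2\le\mathcal E$ with $\mathcal E>0$. There are a partition of $[N]$ into clusters $S_v$ with $|S_v|>c/4$, centers $y_v$, and numbers $w_v,\tau_i>0$ such that*

$$\|x_i-y_v\|^2\le w_v+\tau_i\quad(i\in S_v),\qquad\sum_i\tau_i\le C\mathcal E,\qquad\sum_v|S_v|w_v\le C\ell\mathcal E.$$

See Appendix B.2. Only the part $w_v$, which is common to a whole cluster, carries the logarithm.

### 3.3 Exact Balance via Flows Modulo One

The cluster sizes need not be multiples of $c$, so their remainders must be transported.

**Theorem 3.1 (Flow-cut theorem modulo one).** *Consider a network on $n$ vertices, with masses $m_v\in\frac1c\mathbb Z$ and tolls $w_v>0$. Suppose $\operatorname{cap}(A)\ge|m(A)|_{\mathbb T}$ for every vertex set $A$. Then there is a flow with $\operatorname{div}F\equiv m\pmod1$ and*

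$$\sum_{e=uv}|F_e|_{\mathbb T}(\rho_e+w_u+w_v)\le C\big(1+\log\min(n,c)\big)\sum_ea_e\rho_e+C\sum_vw_v\big(1+\operatorname{cap}(v)\big).$$

See Appendix C. The tolls are not multiplied by the logarithm. This is why the losses in Lemma 3.2 and Theorem 3.1 add instead of multiplying.

**Lemma 3.3 (From flows to transport).** *Let $m=\sum_vm_v\delta_{y_v}$ with all $m_v\ge1/4$. Let $F$ be a flow on a multigraph on these points, with $\operatorname{div}F\equiv m\pmod1$. There is a measure $\nu$ of the same mass, with nonnegative integer weights, such that*

$$\mathcal W_2^2(m,\nu)\le C\sum_{e=uv}|F_e|_{\mathbb T}\|y_u-y_v\|^2.$$

See Appendix B.3. We can now prove the main result.

*Proof of Theorem 2.1.* Fix $\Lambda>K^2R(z)$, and apply Lemmas 3.1 and 3.2 with $\mathcal E=2c\Lambda$. Take the clusters as vertices, with masses $m_v=|S_v|/c$ and tolls $w_v$. There are fewer than $4K$ of them. For each pair $i<j$ in distinct clusters with $M_{ij}>0$, join the two clusters by an edge with

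$$a_e=18M_{ij}/c,\qquad\rho_e=d_{ij}^2+\tau_i+\tau_j.$$

The cut condition follows from (1). We also have

$$\sum_ea_e\rho_e\le C\Lambda,\qquad1+\operatorname{cap}(v)\le22|S_v|/c,\qquad\|y_u-y_v\|^2\le3(\rho_e+w_u+w_v)\quad(e=uv).$$

Theorem 3.1 and Lemma 3.3 therefore give a sum $\nu$ of $K$ unit atoms with $\mathcal W_2^2(m,\nu)\le C\ell\Lambda$. By Lemma 3.2, $\mathcal W_2^2(\frac1c\sum_i\delta_{x_i},m)\le C\ell\Lambda$ as well.

By integrality of the transportation problem, some optimal plan from $\frac1c\sum_i\delta_{x_i}$ to $\nu$ sends exactly $c$ units to each atom. These sets of units form a stratification, so

$$KV^*\le\mathcal W_2^2\Big(\frac1c\sum_i\delta_{x_i},\nu\Big)\le C\ell\Lambda.$$

Let $\Lambda\downarrow K^2R(z)$. The second assertion follows from Proposition 2.1. ∎

## 4 A Design That Outperforms Every Stratification

Averaging over a coset of a code removes the low frequencies of a function on the cube. Khot and Naor [15] used this property in metric embedding theory. We use it with a random code.

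*Proof of Theorem 2.2.* Let $h=\lfloor\frac14\log_2\min(K,c)\rfloor$. If $h<10$, then $\ell$ is bounded, and any $N$ distinct points on a line will do. Otherwise put $D=4h$, $K_1=8^h$, $a=\lfloor c/2^h\rfloor$ and $\gamma=0.03$.

*The data.* Place $K_1c$ units on $\{0,1\}^D$, with $a$ or $a+1$ units at each vertex. Place the other $(K-K_1)c$ units at one point at distance at least $\sqrt D$ from the cube.

By the entropy bound, a Hamming ball of radius $\gamma D$ has at most $2^{0.8h}$ vertices. It therefore holds at most $2^{0.8h}\cdot2c/2^h\le c/2$ units. In any stratification, each unit on the cube is thus at squared distance at least $\gamma D$ from half of its stratum. Since $\operatorname{Var}(X_p)=\frac1{2c^2}\sum_{i,j\in p}d_{ij}^2$, we get

$$KV^*\ge\gamma hK_1.\tag{2}$$

*The design.* Choose a uniformly random $h$-dimensional subspace $\mathcal C\subset\mathbb F_2^D$, conditioned on $\mathcal C^\perp$ having no nonzero vector of weight at most $\gamma D$. Before conditioning, each nonzero vector lies in $\mathcal C^\perp$ with probability at most $2^{-h}$. So the conditioning event has probability at least $1/2$. After conditioning, each nonzero vector lies in $\mathcal C^\perp$ with probability at most $2^{1-h}$.

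Form $a$ copies of the cube from the units, and cut each copy into cosets of $\mathcal C$. This gives $a8^h\ge c(4^h-1)$ packets. Deal $4^h-1$ packets to each subgroup, uniformly without replacement. Complete each subgroup with $2^h$ of the remaining cube units and $K-K_1$ of the distant units.

*The risk.* Normalize $f$ to have mean zero over the vertices of the cube, so that $\|f\|^2\le D$ there. The Lipschitz condition on edges gives $\sum_S|S|\,\|\hat f(S)\|^2\le D/4$. By Parseval's identity, the sum of $f$ over a random packet has second moment

$$4^h\sum_{S\neq\emptyset}\mathbb P(S\in\mathcal C^\perp)\|\hat f(S)\|^2\le4^h\cdot2^{1-h}\cdot\frac1{4\gamma}=\frac{2^h}{2\gamma}.$$

Given $\mathcal C$, the packet sums add up to zero, so distinct draws have nonpositive expected inner product. The distant units contribute the same amount to every subgroup. Bounding the variance by the second moment of the cube part gives

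$$K^2R^*\le2\cdot4^h\cdot\frac{2^h}{2\gamma}+2\cdot4^hD\le36K_1.$$

Together with (2), this yields $R^*\le1200\,V^*/(hK)$. ∎

## Future Directions

- **Deterministic scalar outcomes.** We do not know the sharp price of stratification for $R_1$, or whether the factor $\log N$ in Corollary 2.2 can be removed.
- **Recovering the logarithm.** By Theorem 2.2, a design that is within a universal constant of $R^*$ on every data set cannot be stratified. Can such a design be sampled in polynomial time?

## References

1. S. Xu and T. Strohmer. WHOMP: Optimizing randomized controlled trials via Wasserstein homogeneity. arXiv:2409.18504, 2024.
2. N. Kallus. Optimal a priori balance in the design of controlled experiments. *J. R. Stat. Soc. B* 80, 2018.
3. N. Kallus. On the optimality of randomization in experimental design: How to randomize for minimax variance and design-based inference. arXiv:2005.03151, 2020.
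4. Y. Bai. Optimality of matched-pair designs in randomized controlled trials. *Amer. Econ. Rev.* 112, 2022.
5. M. Cytrynbaum. The limits of experimental design: Covariate balance beyond low dimension. arXiv:2608.18057, 2026.
6. N. S. Bakhvalov. On the approximate calculation of multiple integrals. *Vestnik Moskov. Univ.*, 1959.
7. S. Corlay and G. Pagès. Functional quantization-based stratified sampling methods. arXiv:1008.4441, 2010.
8. J. Creutzig, S. Dereich, T. Müller-Gronbach and K. Ritter. Infinite-dimensional quadrature and approximation of distributions. *Found. Comput. Math.* 9, 2009.
9. J. Edmonds and E. L. Johnson. Matching, Euler tours and the Chinese postman. *Math. Programming* 5, 1973.
10. M. Petrache and R. Züst. Matchings in metric spaces, the dual problem and calibrations modulo 2. arXiv:1410.0062, 2014.
11. M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.* 24, 1995.
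12. J. Fakcharoenphol, S. Rao and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. System Sci.* 69, 2004.
13. T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM* 46, 1999.
14. G. Calinescu, H. Karloff and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.* 34, 2005.
15. S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.* 334, 2006.
16. N. Linial, E. London and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica* 15, 1995.
17. K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.* 2, 1992.
18. M. Charikar, C. Chekuri, A. Goel, S. Guha and S. Plotkin. Approximating a finite metric by a small number of tree metrics. *FOCS*, 1998.

## A Appendix: Proofs of Results in Section 2

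*Proof of Proposition 2.1.* Under the stratified design, the mean squared error for $f$ is $K^{-2}\sum_p\operatorname{Var}(f(X_p))$. This is at most $V(P)/K$, with equality for the identity map. This proves the first two claims.

An optimal plan from $X$ to $X_q$ can be chosen to send $c$ units to each member of $q$. Hence $\mathcal W_2^2(X_q,X)\ge V^*$. Conversely, let each $q\in Q$ meet each stratum of $P$ once, and send every stratum to its member in $q$. The average cost over $q$ is $2V(P)$. ∎

*Proof of Corollary 2.1.* The Gram matrices of centered 1-Lipschitz maps form a compact convex set, and the mean squared error is linear in the Gram matrix. Given such a map $f$, apply Theorem 2.1 to the data $\{f(i)\}$. Compositions of 1-Lipschitz maps are 1-Lipschitz, so some stratified design has error at most $C\ell R^*$ for this $f$. The minimax theorem gives one mixture that works for all $f$. ∎

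*Proof of Corollary 2.2.* Fix $f$, and let $\Pi$ be a matrix with $m$ rows and independent $\mathcal N(0,1/m)$ entries. Use $\mathbb P(\chi_m^2>2m+3t)\le e^{-t}$ and a union bound over pairs. Outside an event $B$ of probability at most $1/12$, the squared Lipschitz constant of $\Pi f$ is at most $C(1+m^{-1}\log N)$.

Since $\mathbb E\|\Pi v\|^4\le3\|v\|^4$, Cauchy–Schwarz gives $\mathbb E\|\Pi v\|^2\mathbf 1_{B^c}\ge\|v\|^2/2$ for every $v$. Apply this to the estimation error. Some $\Pi$ outside $B$ then retains half of the mean squared error of $f$. Rescale $\Pi f$ and use Theorem 2.1. ∎

*Proof of Corollary 2.3.* Given $\eta>0$, choose $c$ and $X$ with $\mathcal W_2(\mu,X)\le\eta$. Move each $\xi_j$ to a unit of $X$ by the conditional law of an optimal coupling. The resulting counts form an equal-probability sample.

Every 1-Lipschitz map on $X$ extends to $\mathbb R^d$ by Kirszbraun's theorem. The move changes its root mean squared error by at most $2\eta$. Also $\sqrt{V^*}\ge e_K-\eta$. Apply Theorem 2.1 and let $\eta\to0$. ∎

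## B Appendix: Proofs of the Lemmas in Section 3

### B.1 Proof of Lemma 3.1

We use semidefinite duality as in [16], followed by a resolvent as in [17].

Let $\Sigma=\operatorname{Cov}(z)$, so that $\Sigma\mathbf 1=0$. Then $K^2R(z)$ is the maximum of $\langle\Sigma,G\rangle$ over $G\succeq0$ with $G_{ii}+G_{jj}-2G_{ij}\le d_{ij}^2$. The dual program minimizes $\sum_{i<j}\lambda_{ij}d_{ij}^2$ over weights $\lambda_{ij}\ge0$ whose graph Laplacian satisfies $L\succeq\Sigma$. It is strictly feasible on $\mathbf 1^\perp$, so the two values agree. Choose feasible weights of cost at most $\Lambda$, and put

$$M=(I+cL)^{-1}=\int_0^\infty e^{-t}e^{-ctL}\,dt.$$

This matrix is symmetric and doubly stochastic. Applying $I-M\preceq cL$ to each coordinate of the data gives $\sum_{i,j}M_{ij}d_{ij}^2\le2c\Lambda$.

Fix $A$. Let $g=M\mathbf 1_A$ and $h=\mathbf 1_A-g=cLg$. Then

$$M(A,[N]\setminus A)=\langle\mathbf 1_A,h\rangle=c\,g^\top Lg+\|h\|^2.$$

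Let $g'=\min(1,\max(0,3g-1))$ and $B=\{i:g'_i\ne\mathbf 1_A(i)\}$. We have $|h_i|>1/3$ on $B$, so $|B|\le9\|h\|^2$. The variable $Y=\langle z,g'\rangle$ satisfies

$$\operatorname{Var}Y\le9g^\top Lg,\qquad\mathbb P(Y\notin\mathbb Z)\le|B|/c,\qquad\big|\mathbb EY-|A|/c\big|\le|B|/c.$$

For $k=\lfloor\mathbb EY\rfloor$, take expectations in $(Y-k)(Y-k-1)\ge-\frac14\mathbf 1_{Y\notin\mathbb Z}$. This gives $\operatorname{Var}Y\ge\frac12|\mathbb EY|_{\mathbb T}-|B|/(4c)$. Hence

$$\big||A|/c\big|_{\mathbb T}\le18g^\top Lg+\frac{3|B|}{2c}\le\frac{18}cM(A,[N]\setminus A).\qquad∎$$

### B.2 Proof of Lemma 3.2

Put $\alpha=1/18$, $\epsilon=\alpha/6$ and $\lambda=C\sqrt\ell$, with $C$ large.

**Claim.** *Let $U\subset[N]$ and $t>0$. If every closed ball of radius $r=\lambda t$ centered in $U$ contains at most $c/4$ units of $U$, then*

$$\sum_{i,j\in U,\ d_{ij}\le t}M_{ij}\le(1-\epsilon)|U|.\tag{3}$$

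We construct a measure on nonempty subsets $A\subset U$. Writing $k_{ij}$ for the measure of $\{A:i,j\in A\}$, we require

$$k_{ii}\le1,\qquad k_{ij}\ge1-\epsilon\ \text{ if }d_{ij}\le t,\qquad\sum_jk_{ij}\le c/3.$$

This suffices. By (1) and $|u|_{\mathbb T}\ge u-2u^2$, each $A$ satisfies $M(A,A)\le(1-\alpha)|A|+2\alpha|A|^2/c$. Integration gives $\sum M_{ij}k_{ij}\le(1-2\epsilon)|U|$, which implies (3).

The construction is a Gaussian variant of the overlapping balls in [18]. Let $\sigma=2t/\epsilon$, and let $E_i\subset\mathbb R^{d+1}$ be the region under the density of $\mathcal N(x_i,\sigma^2I)$. Then $|E_i|=1$ and

$$1-d_{ij}/\sigma\le|E_i\cap E_j|=2\,\mathbb P\big(\mathcal N(0,1)>d_{ij}/2\sigma\big)\le e^{-d_{ij}^2/8\sigma^2}.$$

If $K\le c$, use the sets $\{i\in U:\omega\in E_i\}$, with Lebesgue measure in $\omega$. The row sums are at most $c/4+Kc\,e^{-r^2/8\sigma^2}\le c/3$.

If $c<K$, let $E_i'$ be $E_i$ minus all $E_j$ with $j\in U$ and $r/2<d_{ij}\le r$. This removes measure at most $c\,e^{-r^2/32\sigma^2}\le\epsilon/4$. In the set $\{i\in U:\omega\in E_i'\}$, no distance lies in $(r/2,r]$. So $d_{ij}\le r/2$ is an equivalence relation on this set, and its classes have size at most $c/4$. Use all these classes, again with Lebesgue measure in $\omega$. For $d_{ij}\le t$ we get $k_{ij}\ge1-\epsilon/2-2\cdot\epsilon/4$. The claim follows.

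Now let $\theta=\sqrt{1+\epsilon}$, $t_k=\theta^k\sqrt{\mathcal E/N}$ and $U_{-1}=[N]$. Stage $k\ge0$ processes the unassigned set $U_{k-1}$ in two steps.

1. While a closed ball of radius $\lambda t_k$, centered at an unassigned unit, contains more than $c/4$ unassigned units, make them a cluster with that center. Call the remaining set $U_k'$.
2. Each unit of $U_k'$ within $t_k$ of a unit outside $U_k'$ joins the cluster of such a unit. Call the remaining set $U_k$.

All units are assigned once $t_k$ exceeds the diameter. The claim applies to $U_k'$, and every unit within $t_k$ of $U_k$ lies in $U_k'$. Therefore

$$|U_k|\le(1-\epsilon)|U_{k-1}|+\sum_{d_{ij}>t_k}M_{ij}.$$

The finite sum $Z=\sum_kt_k^2|U_{k-1}|$ thus satisfies $Z\le\mathcal E+(1-\epsilon^2)Z+C\mathcal E$, so $Z\le C\mathcal E$.

Let $k(i)$ be the stage at which $i$ is assigned, and $k(v)$ the stage at which cluster $v$ is created. Then $\sum_it_{k(i)}^2\le Z$. For $i\in S_v$ we have $k(v)\le k(i)$ and

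$$\|x_i-y_v\|\le\lambda t_{k(v)}+\sum_{j\le k(i)}t_j.$$

Take $w_v=2\lambda^2t_{k(v)}^2$ and $\tau_i=2(\sum_{j\le k(i)}t_j)^2\le Ct_{k(i)}^2$. ∎

### B.3 Proof of Lemma 3.3

Call $|F_e|_{\mathbb T}$ the *load* of $e$, and let $T$ be the sum in the statement.

*Reduction to a forest.* Suppose the edges of nonzero load contain a cycle. As we push flow around it in either direction, the cost is concave until some load vanishes. So we can remove an edge without increasing the cost. We may thus assume that the support is a forest, and we root its trees. The flow on an edge is then determined modulo one by the mass below it.

*Bounding the load at a vertex.* At each vertex, sort the children by increasing distance. Divide them into consecutive batches of total load in $[1/2,1)$, allowing a smaller last batch. Leave the first batch in place, and attach each later batch to the last member of the preceding batch.

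Each squared edge length grows by a factor of at most 4. Only the last member of a batch gains load, and it gains at most the load of the next batch, whose original edges are no shorter. So the new cost is at most $8T$. Each vertex now has at most two batches of children, whose total load is at most 3.

*Nonnegative weights.* Represent the flow from $v$ to its parent by $F_v\in[-1/2,1/2]$, with $F_v=0$ at a root. Then

$$\nu_v=m_v-F_v+\sum_{u\text{ child of }v}F_u$$

is an integer. Process the vertices from the roots downward, maintaining $F_v<1$. On reaching $v$, we have $\nu_v\ge-3$.

While $\nu_v<0$, the negative values $F_u$ at the children have total size greater than $1/4$. Add 1 to the one on the shortest edge. The added cost is at most 4 times the cost that the child edges had on reaching $v$. This happens at most three times at each vertex. We end with $\nu=m-\operatorname{div}F\ge0$ and

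$$T':=\sum_{e=uv}|F_e|\,\|y_u-y_v\|^2\le104\,T.$$

The total outflow from $v$ is at most $4\le16m_v$.

*Transport.* Put $\kappa=15/16$ and $m^j=\nu+\kappa^j(m-\nu)\ge\kappa^jm$. The flow $\kappa^jF/16$ turns $m^j$ into $m^{j+1}$, and its outflow at each vertex is at most the mass present there. So $\mathcal W_2^2(m^j,m^{j+1})\le\kappa^jT'/16$. Summing the distances gives $\mathcal W_2(m,\nu)\le8\sqrt{T'}$. ∎

## C Appendix: Proof of Theorem 3.1

In this appendix, $\ell=1+\log\min(n,c)$. We regard each edge as a segment of length $\rho_e$ that carries *volume* $a_e$ per unit length. Distances are path distances, and $B(v,s)$ is an open ball.

We first treat networks in which all balls have small volume. We then reduce to that case by contracting dense regions, one scale at a time.

### C.1 Networks of Low Density

**Lemma C.1.** *There are universal constants $C_1$ and $\delta_1\in(0,1]$ such that the following holds with $\delta=\delta_1/\ell$. Let $G$ be a network on $V$ with masses in $\frac1c\mathbb Z\cap[-\frac12,\frac12]$, at most $n$ of them nonzero. Let $b:V\to[0,\infty)$ and $r>0$. Assume*

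$$|m(A)|_{\mathbb T}\le\operatorname{cap}(A)+b(A)\quad(A\subset V),\qquad\operatorname{vol}B(v,s)\le\delta s\quad(v\in V,\ s\le2r).$$

*Put $\beta=b(V)+C_1\ell\operatorname{vol}(G)/r$. Then some flow with $|F_e|\le4a_e$ satisfies $\|m-\operatorname{div}F\|_1\le8\beta$.*

*Proof.* An induced subnetwork inherits the hypotheses if the capacities of the edges leaving it are added to $b$. We will prove that

$$m(V)>0\quad\Longrightarrow\quad m(V)+\tfrac1{2c}\le4\beta.\tag{4}$$

Applying (4) to induced subnetworks and to $\pm m$ gives $|m(A)|\le4\operatorname{cap}(A)+4\beta$ for all $A$. By linear programming duality,

$$\min_{|F|\le4a}\|m-\operatorname{div}F\|_1=\max_{|g|\le1}\Big(\langle m,g\rangle-4\sum_{e=uv}a_e|g_u-g_v|\Big).$$

Decomposing $g$ into level sets bounds the right side by $8\beta$, as required.

Call a vertex of nonzero mass a *terminal*. We prove (4) by induction on the number of vertices plus terminals. Let $\eta=1/(16c)$.

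*Case 1: some $A$ has $m(A)<-4\operatorname{cap}(A)$.* Apply induction to $V\setminus A$. The total mass increases by more than $4\operatorname{cap}(A)$, while $\beta$ increases by at most $\operatorname{cap}(A)$.

*Case 2: Case 1 fails, and a cut of capacity at most $\eta$ has terminals on both sides.* Both sides have mass at least $-4\eta>-1/c$, hence nonnegative mass. If both masses are positive, add their two instances of (4) and use $8\eta=1/(2c)$.

Otherwise one side $S$ has $m(S)=0$. Replace all masses on $S$ by zero. We check that the cut hypothesis survives for each $A$. This is clear if $m(A\cap S)$ is an integer. If it is not, put $\phi=\operatorname{cap}+b$. Then $\phi(A\cap S)\ge1/c$, so

$$|m(A\setminus S)|_{\mathbb T}\le\phi(A\setminus S)\le\phi(A)+2\eta-\phi(A\cap S)\le\phi(A).$$

Induction now applies, with $m(V)$ and $\beta$ unchanged.

*Case 3: neither case holds.* We first prove a partition property.

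> For any set $T$ of terminals and $0<s\le r$, there are disjoint vertex sets covering $T$, each inside a ball $B(y,s)$ with $y\in T$, whose boundary edges have total capacity at most $C_2\ell s^{-1}\operatorname{vol}\bigcup_{y\in T}B(y,s)$.

Let $Y\subset T$ be a maximal set with pairwise distances at least $s/2$. If $|Y|\ge2$, each sphere of radius less than $s/4$ around a point of $Y$ separates terminals. So the disjoint balls $B(y,s/4)$ each have volume at least $\eta s/4$. By the density hypothesis, at most $\min(n,128c)$ points of $Y$ lie within distance $s$ of any vertex.

Following [14], order $Y$ at random and choose a radius uniformly in $[s/2,s)$. Assign each vertex to the first center within that radius, if there is one. Fix an edge, and rank the centers by their distance to its nearer endpoint.

The edge is cut only if the first center reaching an endpoint reaches just one. For the center of rank $j$ to do so, it must precede those of lower rank, which has probability $1/j$. Independently, the radius must fall in an interval no longer than the part of the edge inside $\bigcup_{y\in T}B(y,s)$. Summing over ranks and edges proves the property, with a universal $C_2\ge1$.

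Since Case 1 fails, the max-flow min-cut theorem lets the positive masses supply all the negative masses within capacities $4a$. Let $\xi$ be the unused mass. Then $0\le\xi_v\le\max(m_v,0)$, $\xi(V)=m(V)$, and

$$|\xi(A)|_{\mathbb T}\le5\operatorname{cap}(A)+b(A).\tag{5}$$

We cover the terminals greedily. Suppose a closed ball of radius at most $r$, centered at an uncovered terminal, has uncovered $\xi$-mass greater than $1/2$. Choose one of least radius $s$. Then $s>0$, since $\xi_v\le1/2$. Apply the partition property to the uncovered terminals in this ball, and remove previously covered vertices from the resulting sets.

Each new set has $\xi$-mass at most $1/2$, by the minimality of $s$. The newly cut edges have capacity at most $2C_2\ell\delta$. There are at most $2\xi(V)$ such steps. When no such ball remains, apply the partition property with $s=r$ to the uncovered terminals in the same way.

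We obtain disjoint sets that cover all terminals and have $\xi$-mass at most $1/2$ each. Summing (5) over them gives

$$\xi(V)\le10C_2\ell\big(4\delta\,\xi(V)+\operatorname{vol}(G)/r\big)+b(V).$$

With $\delta_1=1/(80C_2)$ and $C_1=10C_2$, we get $m(V)\le2\beta$. Since $m(V)\ge1/c$, (4) follows. ∎

### C.2 Contracting Dense Regions

We now consider the network of Theorem 3.1, and call its vertices *sites*. Put $\delta_0=\delta/16$ and

$$\Lambda=\sum_ea_e\rho_e,\qquad\Theta=\ell\Lambda+\sum_vw_v(1+\operatorname{cap}(v)).$$

By splitting edges into parallel copies, assume $a_e\le\delta/2$.

Replace each edge $uv$ by a path of three segments: a *leg* of length $w_u$, a *middle segment* of length $\rho_e$, and a leg of length $w_v$. The middle segment has capacity $a_e$, and the legs have capacity zero. Call the resulting metric graph $\Gamma$. It suffices to cancel all masses modulo one by a flow on a subdivision of $\Gamma$ with $\int_\Gamma|F|_{\mathbb T}\le C\Theta$. Indeed, such a flow is constant modulo one along each three-segment path.

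We work in rounds $k=0,1,\dots$, with radii $r_k=8^k\min_vw_v$. A site $v$ *enters*, together with its legs, in the first round $k(v)$ with $r_{k(v)}\ge w_v$. Each round collapses some sets to points, called *blobs*. Let $\Gamma_k$ consist of the middle segments and the sites and legs that have entered by round $k$, with the collapses of earlier rounds performed.

Call $y\in\Gamma_k$ *dense* if $\operatorname{vol}B(y,r_k)\ge\delta_0r_k$. The *seeds* of round $k$ are:

1. the sites entering in this round;
2. the heavy blobs of round $k-1$, defined below;
3. a maximal set of dense points with pairwise distances at least $2r_k$.

Let $\psi$ be the distance to the seeds, and let $P$ be a connected component of $\{\psi<4r_k\}$. Choose $t\in[2r_k,4r_k]$ to maximize

$$\operatorname{vol}(P\cap\{\psi\le t\})-t\operatorname{vol}(P)/r_k.$$

Comparison with $t=2r_k$ shows that we can take $t\le3r_k$. Collapse $R_P=P\cap\{\psi\le t\}$ to a blob $z_P$. By maximality, immediately after the round,

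$$\operatorname{vol}B(z_P,s)\le s\operatorname{vol}(P)/r_k\quad(s\le r_k),\qquad\deg z_P\le\operatorname{vol}(P)/r_k.\tag{6}$$

Here $\deg$ is the total capacity of the edge ends at a point. Call $P$ and $z_P$ *heavy* if $\operatorname{vol}(P)\ge\delta_0r_k$, and *light* otherwise. The round absorbs all dense points, and it absorbs each entering site together with its legs.

**Total size.** Let $\mathcal R$ be the sum of $r_k$ over all seeds of all rounds. The part of a heavy $P$ that is not absorbed in its own round is absorbed in the next. So the heavy components have total volume at most $2\Lambda$.

The balls $B(y,r_k)$ around seeds of the third kind are disjoint and are absorbed immediately. The three kinds of seeds therefore contribute at most $8\sum w_v$, $16\Lambda/\delta_0$ and $\Lambda/\delta_0$ to $\mathcal R$. Each light component contains a seed, so

$$\mathcal R\le C\Theta,\qquad\ell\sum_P\operatorname{vol}(P)\le\ell(2\Lambda+\delta_0\mathcal R)\le C\Theta,\tag{7}$$

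where $P$ runs over all rounds. In particular, only finitely many rounds have seeds.

**Low density.** Subdivide $\Gamma_k$ so that every $R_P$ is a subgraph. Let $\Gamma_k^\circ$ be obtained by deleting the seeds of the first two kinds and their incident edges. It contains no legs, and all its blobs are light. We claim that, in $\Gamma_k^\circ$,

$$\operatorname{vol}B(y,s)\le\delta s\qquad(s\le r_k/16).\tag{8}$$

If the ball contains no blob, it lies in one middle segment, and (8) follows from $a_e\le\delta/2$. Otherwise let $z$ be its most recent blob, created in round $j$. The ball is untouched by the collapses after round $j$.

If $s\le r_j/2$, the ball lies in $B(z,2s)$ as measured just after round $j$. Its volume is at most $2\delta_0s$ by (6).

If $s>r_j/2$, then $j\le k-2$. Let $i$ be the first round after $j$ with $r_i\ge s$. Then $i\le k-1$ and $r_i\le16s$. The point $y$ survived round $i$, so it was not dense in that round. The volume is therefore at most $\delta_0r_i\le\delta s$. This proves (8).

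### C.3 Moving Mass inside Blobs

A collapse can shorten distances drastically. To compensate, we build a growing set $H\subset\Gamma$ of paths. Any flow modulo one costs at most $\operatorname{length}(H)/2$ on $H$, so these paths can be reused freely. Let $D_H$ be the distance in $\Gamma$ when travel along $H$ is free.

**Lemma C.2.** *One can choose $H$ of length at most $70\mathcal R$, and a point of $\Gamma$ in each blob, called its hub, with the following property. Every point of a blob of round $k$ is within $D_H$-distance $12r_k$ of its hub.*

*Proof.* We maintain a partition of the hubs into groups, with $D_H=0$ inside each group. The weight $\omega(g)$ of a group is the largest round radius of its hubs. Each new hub starts as its own group. At the end of each round, we enforce

$$\sum_{i=1}^pD_H(g_{i-1},g_i)\ge48\Big(\sum_{i=0}^p\omega(g_i)-\max_i\omega(g_i)\Big)\tag{9}$$

for all sequences of distinct groups. Whenever (9) fails, we add the connecting paths to $H$ and merge the groups. The added length is at most 48 times the decrease in total weight. These additions therefore have total length at most $48\mathcal R$.

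At the start of round $k$, suppose the images of $x,x'\in\Gamma$ are joined by a path of length $L$ in $\Gamma_k$. We claim that

$$D_H(x,x')\le2L+6r_k.\tag{10}$$

This is clear if the path meets no blob. Otherwise, whenever it reaches a blob, skip ahead to the last blob on the path whose hub is in the same group. This produces distinct groups $g_0,\dots,g_p$, of total weight $\Omega$, say. By induction on the rounds,

$$D_H(x,g_0)+\sum_iD_H(g_{i-1},g_i)+D_H(g_p,x')\le L+24\Omega.$$

By (9), $48(\Omega-r_{k-1})\le L+24\Omega$. Hence $24\Omega\le L+6r_k$, which proves (10).

The seeds in a component $P$ are connected by a spanning tree whose links have length less than $8r_k$. Choose a representative in $\Gamma$ for each seed, and join the representatives in $H$. By (10), this adds length at most $22r_k$ per seed. Take one representative as the hub. Every point of $R_P$ is within $3r_k$ of a seed in $P$, so (10) gives the bound $12r_k$. ∎

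### C.4 Constructing the Flow

We move the masses round by round, counting only the cost outside $H$. We maintain that the hub of each blob holds the total mass of the sites inside it. This mass is reduced modulo one to $[-1/2,1/2]$. Sites that have not entered keep their masses.

Consider a component $P$ in round $k$, and let $G_P=R_P\cap\Gamma_k^\circ$. Call an end of a middle segment *loose* if its site did not enter before round $k$. At each vertex of $G_P$, let $b$ be the total capacity of the incident edges of $\Gamma_k$ outside $G_P$, plus that of the loose ends located there.

We check the cut hypothesis of Lemma C.1. Let $A$ be a vertex set of $G_P$, and let $A^*$ be the set of sites inside its blobs. Then $m(A)\equiv m(A^*)$. The middle segment of each original edge leaving $A^*$ starts in $A$, and it either leaves $A$ or has a loose end in $A$. Thus $\operatorname{cap}(A)+b(A)$ is at least the original capacity of $A^*$, as needed.

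By (8), Lemma C.1 applies with $r=r_k/32$. We perform three operations.

1. Send the flow of Lemma C.1 along the edges of $G_P$. This costs at most $4\operatorname{vol}(P)$.
2. At each blob $z_{P'}$ of $G_P$, connect the incident flows to its hub. If the blob dates from round $j$, this costs at most $4\deg(z_{P'})\cdot12r_j\le48\operatorname{vol}(P')$. It happens only once for each blob, since the blob is now absorbed.
3. Send all remaining mass in $R_P$, including the masses at the deleted seeds, to the new hub. By Lemma C.2, this costs at most
$$C\big(r_k\,b(G_P)+\ell\operatorname{vol}(P)+r_k\,\#\{\text{seeds in }P\}\big).$$

The function $b$ counts edges leaving the new blobs, edges at the preceding heavy blobs, and loose ends. Hence, by (6),

$$\sum_k\sum_Pr_k\,b(G_P)\le9\sum_P\operatorname{vol}(P)+\sum_v\operatorname{cap}(v)\sum_{k\le k(v)}r_k\le C\Theta.$$

Together with (7), this bounds the cost of all rounds by $C\Theta$.

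For large $k$ there are no seeds and no loose ends, and $\Gamma_k=\Gamma_k^\circ$ no longer changes. So (8) holds at every radius, and the cut hypothesis holds with $b=0$. Letting $r\to\infty$ in Lemma C.1 gives a flow with $|F|\le4a$ that cancels all remaining masses. It costs at most $4\Lambda$, plus the cost of operation 2 at the remaining blobs, which is bounded by (7).

Adding $\operatorname{length}(H)/2\le35\mathcal R$ gives $\int_\Gamma|F|_{\mathbb T}\le C\Theta$. This proves Theorem 3.1. ∎
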